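# Which divergence should one fit? A universal exponent for kernel estimation of the likelihood ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate of the likelihood ratio yields a variational lower bound on every $f$-divergence. We ask whether one penalized convex program can make all these bounds tight at the optimal rate. The ratio is assumed to be bounded and to lie in a ball of a reproducing kernel Hilbert space, but it may vanish. Sample sizes are Poisson. Under a capacity condition with exponent $\gamma\in(0,2]$, we fit a shifted power divergence of order $1+\gamma/(2+\gamma)$. Simultaneously for all continuous convex $f$, the gap in the variational bound is controlled by an explicit second difference of $f$. This rate is minimax up to a constant independent of $f$ in two settings: Sobolev spaces $H^s([0,1]^d)$ with $s-d/2$ positive and noninteger, and the worst case over bounded kernels, where the order is $3/2$. In both settings the choice is essentially forced. Every other fixed order in $[1,2]$, including Kullback–Leibler and least squares, loses a power of the sample size for some $f$, even with an oracle penalty.

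## 1 Introduction

The Ali–Silvey divergences between two distributions $\mathbb P$ and $\mathbb Q$ are integrals of convex functions of the ratio $g_0=d\mathbb P/d\mathbb Q$. Nguyen, Wainwright and Jordan [1] estimate this ratio by maximizing a penalized empirical lower bound on the Kullback–Leibler (KL) divergence over a reproducing kernel Hilbert space (RKHS). In their method the KL divergence plays two roles: it is the criterion that is fitted, and it is the quantity of interest.

These roles can be separated, since a ratio fitted with one divergence can be inserted into the variational bound of any other. Is there a divergence whose fit is optimal for all the others?

We show that there is, and that the size of the RKHS determines it. For a bounded ratio in a Sobolev ball of order $s$ on $[0,1]^d$, with $s-d/2$ positive and noninteger, it is a slightly shifted power divergence of order
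$$\alpha=1+\frac{d}{2s+d}.$$
In the worst case over bounded kernels the order is $3/2$. Optimality means that the expected gap in the variational bound is minimax, up to one constant, for every generator that is convex and continuous on the range of the ratio. Conversely, any convex program of the same form with this property must have the same second derivative, up to scaling and bounded factors, on the range of values that the data can resolve. We assume no positive lower bound on $g_0$ and no regularity of $\mathbb Q$.

**Related work.** The analysis of the penalized estimator in [1, 2] assumes that $g_0$ is bounded away from zero. Sugiyama et al. [3] interpreted ratio estimation as Bregman minimization, and proposed the power divergences of Basu et al. [4] for robustness. Our program belongs to their family. Menon and Ong [5] and Zellinger [6] match the loss to one prescribed Bregman error, and Zellinger et al. [7] give kernel rates, in the fitted divergence, for self-concordant losses. Holzmann and Meister [8] obtain optimal pointwise rates by local polynomials. Their divergence estimates require a smooth generator and a ratio bounded below.

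Patschkowski and Rohde [9] showed that a density can be estimated more accurately where it is small, and our resolution $h(t)$ has the form of their pointwise rate. In online forecasting, [10] gives one algorithm that is nearly optimal for every proper loss. Our proof uses leave-one-out stability [11, 12], adapted to a loss whose curvature varies by a power of $n$.

Sec. 2 defines the variational gap, and Sec. 3 states the estimator and the main results. Sec. 4 treats computation and verifies the capacity condition. Secs. 5 and 6 contain the proofs, and Sec. 7 gives examples.

## 2 Background

Let $\mathcal H$ be a separable RKHS on $\mathcal X$, with norm $\|\cdot\|$, feature map $\Phi$, and measurable kernel satisfying $K(x,x)\le1$. Fix $B\ge2$. The model $\mathcal M$ consists of all pairs $\mathbb P\ll\mathbb Q$ whose ratio has a version $g_0\in\mathcal H$ with $\|g_0\|\le R$ and $g_0\le B$ almost everywhere.

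Let $\mathcal F$ be the set of continuous, convex, nonaffine functions on $[0,B]$. For $f\in\mathcal F$, put
$$D_f=\int f(g_0)\,d\mathbb Q,\qquad f^*(v)=\max_{0\le t\le B}\{tv-f(t)\}.$$
Thus KL corresponds to $f(t)=t\log t$. We write $f'$ for the right derivative and $d_f(a,b)=f(a)-f(b)-f'(b)(a-b)$.

**Variational gap:** A bounded function $v$ certifies the lower bound $\int v\,d\mathbb P-\int f^*(v)\,d\mathbb Q$ on $D_f$. This bound falls short by
$$\Gamma_f(v)=\int\big[f(g_0)+f^*(v)-g_0v\big]\,d\mathbb Q.\tag{1}$$
Fenchel's inequality and its equality case give the following known facts [1, 3].

**Lemma 1.** *The integrand in (1) is nonnegative. If $g$ takes values in $(0,B)$, then $\Gamma_f(f'(g))=\int d_f(g_0,g)\,d\mathbb Q$.*

The gap is therefore both the bias of a variational estimate evaluated on fresh data and a measure of error in the ratio.

## 3 Penalized M-estimation with a power divergence

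We observe independent samples $X_1,\dots,X_N\sim\mathbb Q$ and $Y_1,\dots,Y_{N'}\sim\mathbb P$, where $N,N'$ are independent Poisson variables with mean $n\ge B$. Put $\mathbb Q_n=n^{-1}\sum\delta_{X_i}$ and $\mathbb P_n=n^{-1}\sum\delta_{Y_j}$.

Call $\phi$ *admissible* if it is $C^2$ on an interval $(a_0,\infty)$ with $-\infty\le a_0\le0$, if $\phi''$ is positive and nonincreasing, and if $t\phi''(t)$ is nondecreasing. The two monotonicity conditions say exactly that both integrands are convex in the program
$$\hat g=\operatorname*{argmin}_{g\in\mathcal H}\ \int\big[g\phi'(g)-\phi(g)\big]d\mathbb Q_n-\int\phi'(g)\,d\mathbb P_n+\frac\lambda2\|g\|^2.\tag{2}$$
The integrands are extended to $a_0$ by limits, and the objective is $+\infty$ if $g<a_0$ at a sample point. The choice $\phi''=1/t$ gives the KL program of [1], with nonnegativity imposed on the sample. The choice $\phi''=1$ gives least squares.

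We measure the size of $\mathcal H$ through leverage scores. Given finitely many points $z_i$, not necessarily distinct, and numbers $\mu_i,W_i>0$, let
$$\tau_i=\sup_{u\in\mathcal H\setminus\{0\}}\frac{\mu_iW_i\,u(z_i)^2}{\sum_k\mu_kW_k\,u(z_k)^2+\|u\|^2}.$$
Our assumption is that, for some $\gamma\in(0,2]$ and $A<\infty$, every such family satisfies
$$\sum_i\tau_iW_i^{-\gamma/2}\le A\Big(\sum_i\mu_i\Big)^{\gamma/2}.\tag{3}$$
For constant $W_i$ this is the usual polynomial bound on the effective dimension. It replaces the entropy condition of [1]. Lemma 5 verifies it for every kernel with $\gamma=2$, and in particular covers two reference spaces:

- **(S)** The Sobolev space on $[0,1]^d$ with the Matérn kernel of spectral density proportional to $(1+|\xi|^2)^{-s}$, where $s-d/2$ is positive and noninteger. Here $\gamma=d/s$, which is also its entropy exponent.
- **(L)** The linear kernel on the unit ball of $\ell^2$. Here $\gamma=2$.

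Define
$$\theta=\frac2{2+\gamma},\qquad\alpha=2-\theta,\qquad h(t)=\Big(\frac tn\Big)^{1/(2+\gamma)},\qquad\epsilon=n^{-1/(1+\gamma)}.$$
Then $h(\epsilon)=\epsilon$, and $h(t)\le t$ for $t\ge\epsilon$. Let $T$ solve $T+h(T)=B$, so that $T\ge B/2\ge\epsilon$. We write $\tilde g$ for $\hat g$ truncated to $[\epsilon,T]$, and $\hat g_+$ for its positive part. The rate attached to $f$ is
$$\omega_n(f)=\sup_{\epsilon\le t\le T}\big\{f(t+h(t))+f(t-h(t))-2f(t)\big\}.$$
Finally, put
$$W(t)=h(t)^{-2}=(n/t)^\theta,\qquad\ell(a,b)=(a-b)^2\,W\big(\max(a,b)+\epsilon\big).$$

**Theorem 2.** *Assume (3) and $g_0\in\mathcal H$. Solve (2) with*
$$\phi''(t)=(t+\epsilon)^{\alpha-2}\ \text{ on }(-\epsilon,\infty),\qquad\lambda=n^{-2/(2+\gamma)}.\tag{4}$$
*There is a constant $C$, depending only on $\gamma$ and $A$, such that:*

*(a)* $\displaystyle\ \mathbb E\int\ell(g_0,\hat g_+)\,d\mathbb Q+\mathbb E\|\hat g\|^2\le C(1+\|g_0\|^2)$.

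*(b) If also $g_0\le B$, then*
$$\mathbb E\,\sup_{f\in\mathcal F}\frac{\Gamma_f(f'(\tilde g))}{\omega_n(f)}\le C(1+\|g_0\|^2).$$

In the next two theorems, $\mathcal H$ is (S) or (L) and $R\ge R_0$. The constants $R_0$ and $c>0$ depend only on $\mathcal H$ and $B$. The first theorem says that knowing $f$ in advance does not improve the rate.

**Theorem 3.** *For every $f\in\mathcal F$ and every real-valued function $\hat v$ constructed from the data,*
$$\sup_{\mathcal M}\mathbb E\,\Gamma_f(\hat v)\ge c\,\omega_n(f).$$

The second says that the curvature in (4) is necessary.

**Theorem 4.** *Let $\phi$ be admissible, possibly depending on $n$, and let $\tilde g_\lambda$ be the truncated solution of (2). Put $\kappa(t)=\phi''(t)h(t)^2$. For $f(t)=t^\alpha$,*
$$1+\sup_{\mathcal M}\mathbb E\,\inf_{\lambda>0}\frac{\Gamma_f(f'(\tilde g_\lambda))}{\omega_n(f)}\ \ge\ c\left(\frac{\max_{[\epsilon,B]}\kappa}{\min_{[\epsilon,B]}\kappa}\right)^{c}.$$

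Thus a program of the form (2) can be optimal for all $f$ only if $\phi''(t)$ is proportional to $t^{\alpha-2}$, within bounded factors, on $[\epsilon,B]$. If $\phi''(t)=t^{a-2}$ with $a\in[1,2]$, the ratio on the right is $(B/\epsilon)^{|a-\alpha|}$. Every fixed $a\ne\alpha$ therefore loses a power of $n$, even when $\lambda$ is chosen with knowledge of the truth.

If instead $2n$ observations from each distribution are given, one can draw Poisson subsamples, returning $\tilde g=1$ if the data run out. This happens with probability at most $2e^{-n/3}$, so by Lemma 7 below Theorem 2(b) continues to hold.

## 4 Algorithm: Optimization and choice of kernel

With the choice (4), the objective in (2) is, up to irrelevant constants,
$$\frac1\alpha\int(g+\epsilon)^\alpha\,d\mathbb Q_n-\frac1{\alpha-1}\int(g+\epsilon)^{\alpha-1}\,d(\mathbb P_n+\epsilon\mathbb Q_n)+\frac\lambda2\|g\|^2.$$
It is strongly convex and lower semicontinuous, so it has a unique minimizer. This minimizer lies in the span of the sample features, which makes the problem finite-dimensional. Both losses have derivative $-\infty$ at $-\epsilon$. Hence $\hat g>-\epsilon$ at every sample point, and the gradient vanishes at $\hat g$.

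**Lemma 5.** *(a) Every kernel with $K(x,x)\le1$ satisfies (3) with $\gamma=2$ and $A=1$.*

*(b) If $\mathcal X=[0,1]^d$ and $\mathcal H$ embeds continuously in the Hölder space $C^\beta$, with $\beta>0$ noninteger, then (3) holds with $\gamma=2d/(2\beta+d)$.*

*Proof.* Write $\nu_i=\mu_iW_i$ and $\tau_i=\nu_iL_i$. Then
$$L_i=\Big\langle\Phi(z_i),\big(I+\textstyle\sum_k\nu_k\Phi(z_k)\otimes\Phi(z_k)\big)^{-1}\Phi(z_i)\Big\rangle\le1,$$
which proves (a).

For (b), fix $x\in\mathcal X$. Let $\Pi$ project onto the span of the representers of all derivatives at $x$ of order less than $\beta$, including order zero. Its rank is at most a constant $r$. Taylor's theorem gives $\|(I-\Pi)\Phi(z)\|\le C_0|z-x|^\beta$. Define
$$J_x=\{i:2C_0^2|z_i-x|^{2\beta}\le L_i\},\qquad\Sigma=\sum_{i\in J_x}\nu_i\Phi(z_i)\otimes\Phi(z_i).$$
Deleting the points outside $J_x$ increases the remaining leverages. Also $\Sigma(I+\Sigma)^{-1}$ is dominated by both $I$ and $\Sigma$. Therefore
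$$\sum_{J_x}\tau_i\le\operatorname{tr}\Sigma(I+\Sigma)^{-1}\le r+\sum_{J_x}\nu_i\|(I-\Pi)\Phi(z_i)\|^2\le r+\frac12\sum_{J_x}\tau_i.$$
So $\sum_{J_x}\tau_i\le2r$. The set $\{x:i\in J_x\}$ has volume at least $cL_i^{d/(2\beta)}$, and integrating over $x$ gives $\sum_i\tau_iL_i^{d/(2\beta)}\le C$. Since
$$\tau_iW_i^{-\gamma/2}=\big(\tau_iL_i^{d/(2\beta)}\big)^{1-\gamma/2}\mu_i^{\gamma/2},$$
Hölder's inequality yields (3). ∎

Sobolev embedding gives (S), with $\beta=s-d/2$. The Gaussian kernel on $[0,1]^d$ satisfies (3) for arbitrarily small $\gamma$. The KL order $\alpha=1$ is the limit as $\gamma\to0$.

## 5 Proof of Theorem 2

In this section constants depend only on $\gamma$ and $A$. We repeatedly use
$$\epsilon^2W(\epsilon)=1,\qquad W(a)^{-\gamma/2}=\frac{aW(a)}n,\qquad\int_{a-t}^aW\le\frac{tW(a)}{1-\theta}\quad(0\le t\le a).\tag{5}$$
Set $\Psi(t)=\int_0^tW(s+\epsilon)\,ds$ and $V(t)=\int_0^tsW(s+\epsilon)\,ds$. After division by $\lambda$ and removal of a constant, the objective is
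$$J(g)=\int V(g)\,d\mathbb Q_n-\int\Psi(g)\,d\mathbb P_n+\tfrac12\|g\|^2.$$
Index all the observations as $z_i$. Let $g^i$ be the minimizer when observation $i$ is deleted, and define
$$S_X=\frac1n\sum_{i\text{ of type }X}\big[V(g^i_+(z_i))-V(\hat g_+(z_i))\big],\qquad S_Y=\frac1n\sum_{i\text{ of type }Y}\big[\Psi(\hat g_+(z_i))-\Psi(g^i_+(z_i))\big].$$
The main step is a deterministic bound on these sums.

**Lemma 6.** *For every data set,*
$$S_X\le C(1+\|\hat g\|)\Big(1+\frac Nn\Big),\qquad S_Y\le C\Big(1+\frac1n\sum_{i\text{ of type }Y}\frac1{g^i_+(z_i)+\epsilon}\Big).$$

*Proof.* **Step 1: one deletion.** Let $\psi_i$ be $V/n$ for type $X$ and $-\Psi/n$ for type $Y$. Fix $i$ and put $\delta=g^i-\hat g$. Subtracting the two stationarity equations gives
$$\sum_{k\ne i}\big[\psi_k'(g^i(z_k))-\psi_k'(\hat g(z_k))\big]\delta(z_k)+\|\delta\|^2=\psi_i'(\hat g(z_i))\,\delta(z_i).\tag{6}$$
Every term on the left is nonnegative. Hence $\delta(z_i)\le0$ for type $Y$. For type $X$, $\delta(z_i)$ is zero or has the sign of $\hat g(z_i)$. Consequently $i$ contributes to $S_X$ or $S_Y$ only if $\hat g(z_i)>0$ and $\delta(z_i)\ne0$. Call such an index *active*, and define:

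| type | $a_i$ | $t_i$ | $\mu_i$ |
|---|---|---|---|
| $X$ | $g^i(z_i)+\epsilon$ | $\delta(z_i)$ | $1/n$ |
| $Y$ | $\hat g(z_i)+\epsilon$ | $\min(-\delta(z_i),a_i)$ | $1/(na_i)$ |

Put $W_i=W(a_i)$ and $G_i=\mu_iW_ia_it_i$. In both cases $0<t_i\le a_i$, and the right side of (6) is at most $\mu_iW_ia_i|\delta(z_i)|$. The contribution of $i$ to its sum is at most $CG_i$. For type $X$ these bounds hold because $aW(a)$ is increasing. For type $Y$ the bound on the contribution follows from (5).

Now let $k\ne i$ be active. We claim that its term in (6) is at least $c\rho_k(\delta(z_k))$, where
$$\rho_k(y)=\mu_kW_k\min(y^2,a_k|y|).$$
For type $Y$, this follows from $|(1+r)^{-\theta}-1|\ge c\min(|r|,1)$ for $r>-1$. For type $X$, we have $V''(s)\ge(1-\theta)W(s+\epsilon)$. Between $\hat g(z_k)$ and $g^i(z_k)$ we also have $s+\epsilon\le a_k+|\delta(z_k)|$, and $W(a+y)\ge aW(a)/(a+y)$ for $y\ge0$. This proves the claim.

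Let $u_i=t_i\delta/\delta(z_i)$. Note that $\rho_k(sy)\le|s|\rho_k(y)$ for $|s|\le1$, and that $\rho_i(t_i)\le G_i$. We obtain
$$u_i(z_i)=t_i,\qquad\sum_{k\text{ active}}\rho_k(u_i(z_k))+\|u_i\|^2\le CG_i.\tag{7}$$

**Step 2: groups on which the curvature is quadratic.** Suppose that a set $I$ of active indices satisfies
$$\max_{i\in I}G_i\le2\min_{k\in I}\mu_kW_ka_k^2.\tag{8}$$
For $i,k\in I$, (7) then forces $|u_i(z_k)|\le Ca_k$, so $\rho_k(u_i(z_k))\ge c\mu_kW_ku_i(z_k)^2$. Use $u_i$ as a test function for the leverage of $i$ within the family $I$. This gives $\tau_i\ge c\mu_iW_it_i^2/G_i=ct_i/a_i$. By (3) and (5),
$$\sum_{i\in I}\frac{t_iW_i}n\le C\mu(I)^{\gamma/2},\qquad\text{where }\mu(I)=\sum_{i\in I}\mu_i.\tag{9}$$

**Step 3: summation.** We treat one type at a time. Let $\bar\mu$ be the sum of $\mu_i$ over its active indices. Put
$$(U,G)=\Big(1,\frac1{n\epsilon}\Big)\ \text{ for type }Y,\qquad U=2+2\|\hat g\|,\ \ G=\frac Un\ \text{ for type }X.$$
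For type $X$, (6) gives $\|\delta\|\le\psi_i'(\hat g(z_i))\le1+\|\hat g\|$, so $a_i\le U$. For both types, therefore,
$$G_i\le Ut_iW_i/n\qquad\text{and}\qquad U\mu_i\le G.$$

For $j\ge1$, let $I_j=\{i:2^{j-1}G<G_i\le2^jG\}$ and $s_j=\sum_{I_j}G_i/U$. Each $I_j$ satisfies (8), because $G_k\le\mu_kW_ka_k^2$. Hence
$$s_j\le C\mu(I_j)^{\gamma/2},\qquad\mu(I_j)\le2^{1-j}s_j.$$
Applying $y^{\gamma/2}\le1+y$ to $y=2^{j/2}\mu(I_j)$ gives
$$s_j\le C2^{-j\gamma/4}\big(1+2^{1-j/2}s_j\big).$$
Thus $s_j\le2C2^{-j\gamma/4}$ once $j$ exceeds a constant. Each earlier $s_j$ is at most $C(1+\bar\mu)$.

It remains to treat $I_0=\{i:G_i\le G\}$. For type $X$, the sum of $G_i$ over $I_0$ is at most $U\bar\mu$. For type $Y$, we have $\mu_kW_ka_k^2=a_kW_k/n\ge G$, so (8) holds and (9) applies.

Altogether $\sum_iG_i\le CU(1+\bar\mu)$. This proves the lemma, since $g^i(z_i)\le\hat g(z_i)$ for type $Y$. ∎

**Proof of part (a).** From $J(\hat g)\le J(0)=0$ we get $\|\hat g\|\le2W(\epsilon)N'/n$, so all expectations below are finite.

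Taking positive parts can only decrease $V$ and $-\Psi$. The inequality $J(\hat g)\le J(g_0)$ therefore implies
$$\frac1n\sum_{\text{type }X}V(g^i_+(z_i))-\frac1n\sum_{\text{type }Y}\Psi(g^i_+(z_i))+\tfrac12\|\hat g\|^2\le J(g_0)+S_X+S_Y.$$
We take expectations using the Mecke formula [13, Thm. 4.1]: a Poisson process $\zeta$ with intensity $\nu$ satisfies $\mathbb E\sum_{z\in\zeta}F(z,\zeta-\delta_z)=\int\mathbb EF(z,\zeta)\,d\nu(z)$. The first two terms have expectations $\mathbb E\int V(\hat g_+)\,d\mathbb Q$ and $\mathbb E\int\Psi(\hat g_+)\,d\mathbb P$. For $a,b\ge0$,
$$V(b)-a\Psi(b)-V(a)+a\Psi(a)=\int_a^b(s-a)W(s+\epsilon)\,ds\ge\tfrac12\ell(a,b).$$
With $\mathcal L=\int\ell(g_0,\hat g_+)\,d\mathbb Q$, it follows that
$$\mathbb E\mathcal L+\mathbb E\|\hat g\|^2\le\|g_0\|^2+2\mathbb ES_X+2\mathbb ES_Y.\tag{10}$$

Lemma 6 gives $2\mathbb ES_X\le C+\frac12\mathbb E\|\hat g\|^2$. Together with the Mecke formula, it also gives
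$$\mathbb ES_Y\le C+C\,\mathbb E\int\frac{g_0}{\hat g_++\epsilon}\,d\mathbb Q.$$
If $r=a/(b+\epsilon)\ge2$, then $\ell(a,b)\ge(a/2)^2W(2a)\ge(a/\epsilon)^\alpha/8\ge r^\alpha/8$. Since $\alpha>1$, for each $\eta>0$ and all $a,b\ge0$ we have
$$\frac a{b+\epsilon}\le C_\eta+\eta\,\ell(a,b).\tag{11}$$
A small $\eta$ gives $2\mathbb ES_Y\le C+\frac12\mathbb E\mathcal L$. Substituting in (10) proves (a). ∎

Part (b) follows from part (a), Lemma 1 and the next pointwise comparison.

**Lemma 7.** *Let $a\in[0,B]$ and $y\ge0$, and let $b$ be $y$ truncated to $[\epsilon,T]$. Then $\ell(a,b)\le1+\ell(a,y)$, and every $f\in\mathcal F$ satisfies*
$$d_f(a,b)\le C\omega_n(f)\big(1+\ell(a,b)\big).$$

*Proof.* The function $\ell(a,\cdot)$ increases as its argument moves away from $a$. If $b$ is not between $a$ and $y$, then either $a<b=\epsilon$ or $a>b=T$. In both cases $\ell(a,b)\le1$. This proves the first claim.

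Write $\omega=\omega_n(f)$, and regard $f''$ as a measure on $(0,B)$. For $t\in[\epsilon,T]$,
$$\int\big(h(t)-|s-t|\big)_+\,f''(ds)\le\omega.\tag{12}$$
Moreover, $d_f(a,b)$ is at most the integral of $|a-s|\,f''(ds)$ over the closed interval between $a$ and $b$. By (12) at $t=\epsilon$ and $t=T$, the parts below $\epsilon$ and above $T$ each contribute at most $\omega$.

Let $[p,q]$ be the remaining part. Cover it using $t_0=p$ and $t_{j+1}=t_j+h(t_j)/2\le3t_j/2$. By (12), $f''([t_j,t_{j+1}])\le2\omega/h(t_j)$ whenever $t_j\le q$. For intervals contained in $[p,q]$, use $1/h(t_j)\le3\int_{t_j}^{t_{j+1}}W$. For the last interval, use $1/h(t_j)\le2W(q)^{1/2}$. By (5),
$$f''([p,q])\le C\omega\big(W(q)^{1/2}+|a-b|W(q)\big).$$
Since $\max(a,b)+\epsilon\le3q$, we have $(a-b)^2W(q)\le3\ell(a,b)$. Multiplying the last display by $|a-b|$ completes the proof. ∎

## 6 Proof of Theorems 3 and 4

Constants now depend on $\mathcal H$ and $B$. Both proofs use distributions supported on the following points. Put $p=1/(4B)$.

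**Lemma 8.** *In (S) and (L) there are fixed numbers $b_0=1,b_1,\dots,b_m$, with sum zero, for which the following holds. For each $k\ge1$ and each $\Delta>0$ below a fixed constant, there are distinct points $x_1,\dots,x_k,z_0,\dots,z_m,o$ such that:*

*(i) Any values $t+y_i$ at $x_i$, $t'$ at all $z_j$, and $t''$ at $o$ are interpolated by a function of norm at most $C(|t|+|t'|+|t''|+k^{1/\gamma}\max_i|y_i|)$.*

*(ii) Some function of norm at most $C$ equals $\Delta$ at $z_0$ and vanishes at the other points.*

*(iii) Some $u\in\mathcal H$ vanishes at $o$ and at all $x_i$, has $|u(z_j)|\le C\Delta^2$, and satisfies*
$$\Big|\langle g,u\rangle-\sum_jb_jg(z_j)\Big|\le C\Delta^2\|g\|\qquad\text{for all }g\in\mathcal H.$$

*Proof.* For (L), take orthonormal vectors $e,e',e'',e_0,\dots,e_k$. Set $x_i=(e+e_i)/2$, $z_0=e'/2+\Delta e_0$, $z_1=e'/2$, $o=e''$ and $b_1=-1$. Claim (i) is immediate. Use $e_0$ for (ii) and $\Delta e_0$ for (iii).

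For (S), fix three disjoint closed cubes. Place the $x_i$ on a grid of spacing $\asymp k^{-1/d}$ in the first, and $o$ in the third. In the second, place the $z_j$ on a line with spacing $r$, where $r^{2s-d}=\Delta^2$. Take an integer $m>2s-d$ and $b_j=(-1)^j\binom mj$.

Fixed smooth cutoffs supply the constant values in (i). Disjoint bumps of heights $y_i$ around the $x_i$ have total $H^s$ norm at most $Ck^{s/d}\max|y_i|$. A bump of height $\Delta$ and radius $r/2$ has norm at most $C\Delta r^{d/2-s}=C$. Both estimates follow by scaling at integer orders and interpolation. This proves (i) and (ii).

For (iii), let $v=\sum_jb_jK(\cdot,z_j)$. Fourier inversion gives
$$\|v\|_\infty\le C\int\min(1,r|\xi|)^m|\xi|^{-2s}\,d\xi\le C\Delta^2.$$
Let $\chi$ be a smooth compactly supported function equal to one on the first and third cubes and zero near the second. The Matérn kernel is smooth off the diagonal, and $v$ is an $m$th difference. Hence $\|\chi v\|\le Cr^m\le C\Delta^2$. Take $u=v-\chi v$. ∎

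**Proof of Theorem 3.** We use Assouad's method. Fix $t\in[\epsilon,T]$, and put $h=h(t)\le1$ and $k=2\lceil h^{-\gamma}\rceil$. Let $\mathbb Q$ give mass $p/k$ to each $x_i$ and mass $1-p$ to $o$. For $\sigma\in\{\pm1\}^{k/2}$, set
$$g_0(x_{2i-1})=t+\sigma_ih,\qquad g_0(x_{2i})=t-\sigma_ih,\qquad g_0(o)=\frac{1-pt}{1-p}.$$
These pairs belong to $\mathcal M$ by Lemma 8(i).

Flipping $\sigma_i$ changes only two Poisson means. The Hellinger affinity of the two laws of the data is
$$\exp\Big\{-\frac{np}k\big(\sqrt{t+h}-\sqrt{t-h}\big)^2\Big\}\ge\exp\Big\{-\frac{2nph^2}{kt}\Big\}\ge e^{-p}.$$
Their overlap (the integral of the smaller density) is at least half the squared affinity, by Cauchy–Schwarz.

For any value $v$ of $\hat v(x_{2i})$, the integrands in (1) under the two signs sum to
$$f(t+h)+f(t-h)+2f^*(v)-2tv\ge f(t+h)+f(t-h)-2f(t).$$
Both integrands are nonnegative. Averaging over $\sigma$ and summing over $i$ bounds the average risk below by $pe^{-2p}/8$ times this second difference. Now take the supremum over $t$. ∎

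**Proof of Theorem 4.** We construct a ratio with two levels, one requiring a large penalty and the other a small penalty.

Write $w=\phi''$. Admissibility implies that, for $s,t>0$,
$$\frac{w(s)}{w(t)}\le\max\Big(\frac st,\frac ts\Big),\qquad\frac{\kappa(s)}{\kappa(t)}\le\max\Big(\frac st,\frac ts\Big).\tag{13}$$
Let $\varrho\ge1$ be the left side in the theorem, and put $\Lambda=C_1\varrho$ for a large constant $C_1$. It suffices to prove $\max\kappa/\min\kappa\le\Lambda^C$. By (13) this ratio is at most $Bn$. We may therefore assume $n\ge\Lambda^{C_2}$ for as large a constant $C_2$ as we wish.

*Construction.* Let $t_1$ maximize and $t_2$ minimize $\kappa$ on $[\Lambda^4\epsilon,1]$. Write $h_j=h(t_j)$ and $\kappa_j=\kappa(t_j)$. By (13), it suffices to show $\kappa_1\le\Lambda^C\kappa_2$. Note that
$$t_j/h_j=(t_j/\epsilon)^{(1+\gamma)/(2+\gamma)}\ge\Lambda^2,\qquad h_j\le n^{-1/4}.$$

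Apply Lemma 8 with $k=\lceil\Lambda^2h_1^{-\gamma}\rceil$ and $\Delta=\Lambda h_2$. Let $\mathbb Q$ spread mass $p$ uniformly over the $x_i$ and mass $p$ uniformly over the $z_j$, with the rest at $o$. Set
$$g_0(x_i)=t_1,\qquad g_0(z_j)=t_2+\Delta\mathbf 1_{\{j=0\}},$$
and choose $g_0(o)\in[1/2,2]$ so that $\int g_0\,d\mathbb Q=1$. This pair belongs to $\mathcal M$.

At an atom $z$, let $M_z$ and $N_z$ count the $X$ and $Y$ observations. Put $\bar M_z=\mathbb EM_z$ and $\xi_z=N_z-g_0(z)M_z$, so that $\mathbb E\xi_z^2\le3g_0(z)\bar M_z$. With suitable constants, each of the following events has probability at least $0.9$.

1. Some $\lambda$ satisfies $\int\ell(g_0,\tilde g_\lambda)\,d\mathbb Q\le C\varrho$. This follows from Markov's inequality, since $d_f\ge cn^{-\theta}\ell$ and $\omega_n(f)\le Cn^{-\theta}$ for $f(t)=t^\alpha$.

2. Every atom has $\bar M_z/2\le M_z\le2\bar M_z$. Indeed $\bar M_z\ge c/(\epsilon\Lambda^2)\ge n^{1/4}$ and there are at most $n$ atoms, so Chernoff's bound applies.

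3. $\sum_zw(g_0(z))\,\xi_z^2/(n\bar M_z)\le C\Lambda^2\kappa_1$. This follows from Markov's inequality, (13), and $tw(t)/n=\kappa(t)h(t)^\gamma$.

4. $|\xi_{z_j}|\le Cnh_2$ for all $j$, by Chebyshev's inequality.

5. At least $3k/4$ of the $x_i$ have $|\xi_{x_i}|\ge c_1n\Lambda h_1/k$. To see this, put $\nu=npt_1/k$. Then $\nu\ge p\Lambda^2/2$ and $\sqrt\nu\ge\sqrt p\,n\Lambda h_1/k$. Every atom of the Poisson($\nu$) law is at most $\nu^{-1/2}$. Conditioning on $M_{x_i}$ shows that each index fails with probability at most $1/40$, for small $c_1$ and large $C_1$. Markov's inequality gives the claim.

Fix an outcome in all five events. Take $\lambda$ from event 1, with solution $\hat g$.

Let $\eta>0$ be a small constant. An error of at least $\eta\Lambda h_1$ at an $x_i$, or $\eta\Delta$ at a $z_j$, makes $\ell\ge\eta^2\Lambda^2/4$ at that point. For large $C_1$, event 1 therefore gives
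$$|\hat g(x_i)-t_1|\le\eta\Lambda h_1\ \text{ for at least }3k/4\text{ indices},\qquad|\hat g(z_j)-g_0(z_j)|\le\eta\Delta\ \text{ for all }j.\tag{14}$$
We may write $\hat g$ here because these values of $\tilde g_\lambda$ lie strictly inside $(\epsilon,T)$. If $u$ vanishes at all atoms other than those in (14), stationarity gives
$$\lambda\langle\hat g,u\rangle=\sum_zF_zu(z),\qquad F_z=\frac{w(\hat g(z))}n\big(N_z-M_z\hat g(z)\big).\tag{15}$$

*A bound on the norm.* The loss at an atom $z$ has derivative $M_zw(v)(v-r)/n$ at $v$, where $r=N_z/M_z\ge0$. It is minimized at $r$. Put $t=g_0(z)$. For $v$ between $r$ and $t$,
$$w(v)|v-r|\le w(t)|t-r|.$$
For $r\ge t$ this holds because $w$ is nonincreasing. For $r<t$ it holds because $vw(v)$ and $1-r/v$ are nondecreasing.

So the loss at $z$ lies at most $w(t)\xi_z^2/(nM_z)$ below its value at $g_0$. Comparing the objectives at $\hat g$ and $g_0$, and using events 2 and 3, we get
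$$\|\hat g\|^2\le C\big(1+\Lambda^2\kappa_1/\lambda\big).\tag{16}$$

*The penalty cannot be small.* At least $k/2$ indices satisfy both event 5 and (14). For small $\eta$, event 2 and (13) give $|F_{x_i}|\ge cw(t_1)\Lambda h_1/k$ at these indices. Use Lemma 8(i) to interpolate the signs of these $F_{x_i}$, with zero at all other atoms. Then (15) yields
$$cw(t_1)\Lambda h_1\le C\lambda k^{1/\gamma}\|\hat g\|,\qquad\text{so}\qquad\kappa_1/\lambda\le C\Lambda^{2/\gamma}\|\hat g\|.$$
Combining this with (16), we obtain
$$\kappa_1/\lambda\le\Lambda^{C_3},\qquad\|\hat g\|\le\Lambda^{C_3},\tag{17}$$
where $C_3$ does not depend on $C_2$.

*The penalty cannot be large.* Take $u$ from Lemma 8(iii). For small $\eta$, (14) gives $\sum_jb_j\hat g(z_j)\ge\Delta/2$. By (17), $\Delta\|\hat g\|\le\Lambda^{1+C_3}n^{-1/4}$, which is small when $C_2$ is large. Hence $\langle\hat g,u\rangle\ge\Delta/4$.

On the other hand, events 2 and 4, together with (13) and (14), give $|F_{z_j}|\le Cw(t_2)\Delta$. Now (15) gives $\lambda\Delta\le Cw(t_2)\Delta^3$, that is, $\lambda\le C\Lambda^2\kappa_2$. With (17), this proves $\kappa_1\le\Lambda^C\kappa_2$. ∎

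## 7 Rates for common divergences

For $t\log t$, $(\sqrt t-1)^2$ and $(t-1)^2$, the second difference in $\omega_n$ is of order $h(t)^2f''(t)$. For $|t-1|$, its maximum is of order $h(1)$. The single fit (4) therefore has the following expected gaps, which are minimax in (S) and (L).

| Divergence | $f(t)$ | Order of $\omega_n(f)$ | $\gamma=2$ |
|---|---|---|---|
| Pearson $\chi^2$ | $(t-1)^2$ | $n^{-2/(2+\gamma)}$ | $n^{-1/2}$ |
| Kullback–Leibler | $t\log t$ | $n^{-1/(1+\gamma)}$ | $n^{-1/3}$ |
| Variational distance | $\lvert t-1\rvert$ | $n^{-1/(2+\gamma)}$ | $n^{-1/4}$ |
| Squared Hellinger | $(\sqrt t-1)^2$ | $n^{-1/(2+2\gamma)}$ | $n^{-1/6}$ |

If $g_0\ge\eta_0>0$, then $(\sqrt{g_0}-\sqrt{\hat g_+})^2\le C_{\eta_0}n^{-\theta}\ell(g_0,\hat g_+)$. Under (3), Theorem 2(a) thus also gives the Hellinger rate $n^{-1/(2+\gamma)}$ for the ratio obtained in [1].

To estimate the number $D_f$, put $v=f'(\tilde g)$ and evaluate $\hat D_f=\int v\,d\mathbb P_n'-\int f^*(v)\,d\mathbb Q_n'$ on an independent copy of the data.

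**Corollary 9.** *Let $\sigma_f^2=\sup_{\epsilon\le t\le T}\{tf'(t)^2+(tf'(t)-f(t))^2\}$. Under the assumptions of Theorem 2(b), every $f\in\mathcal F$ satisfies*
$$\mathbb E|\hat D_f-D_f|\le C(1+\|g_0\|^2)\big(\omega_n(f)+\sigma_fn^{-1/2}\big).$$

*Proof.* Given $\tilde g$, the bias is $-\Gamma_f(v)$, and the variance is
$$\frac1n\int\big(g_0v^2+f^*(v)^2\big)d\mathbb Q\le\frac{\sigma_f^2}n\int\Big(1+\frac{g_0}{\tilde g}\Big)d\mathbb Q.$$
Apply (11), Lemma 7 and Theorem 2. ∎

In all four examples $\sigma_f$ is bounded in $n$. In particular, for $\gamma\le1$ the KL divergence is estimated at rate $n^{-1/2}$ even when the ratio vanishes. Our lower bounds concern the variational gap, and we do not claim that Corollary 9 is optimal for the number $D_f$ alone.
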